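# Three Independent Intervals in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 3-hypotheses-problem generalizes Minimum Disagreement. It asks for three hypotheses, each with few errors on a sample, no two of which have many errors in common. Fischer and Klasner solved it for intervals in time $O(m^4)$, where $m$ is the sample size. We solve it in deterministic time $m^{3/2+o(1)}$, which is less than the number of candidate intervals. We also identify its complexity: for every $c>1$, it can be solved in time $O(m^c)$ if and only if an upper bound on a bounded monotone $(\max,+)$-convolution of length $n$ can be tested in time $O(n^c)$. When the fraction of positive examples reaches an explicit threshold, time $O(m\log m)$ suffices. The equivalence with convolution persists arbitrarily close to this threshold.

**Key words:** Minimum Disagreement, Learning, Intervals, Min-Plus Convolution, Fine-Grained Complexity

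## 1 Introduction

A learner with little data, some of it corrupted, may do better by combining several hypotheses than by trusting the one that fits best. Cesa-Bianchi, Fischer, Shamir and Simon [1] analyzed such a strategy. It needs two or three hypotheses that are reasonably accurate and that err mostly on different examples. Fischer and Klasner [6] isolated the task of finding them and called it the 3-hypotheses-problem. They reduced it to finding a triangle in a graph whose vertices are the hypotheses. For intervals on the real line, that is, for rules based on a single feature, their main theorem gives the better bound $O(m^4)$ on samples of size $m$. They find a pair of intervals in time $O(m^2)$.

We know of no later work on this particular problem, but later geometric methods apply to it. Chan [2, Theorem 4.6] finds a triangle in time $O(n^{1.408})$ in an $n$-vertex graph whose edges are described by orthogonal ranges in constant dimension. The graph of intervals is of this kind, as Lemma 1 below shows, and this gives time $O(m^{2.82})$. Any method that begins by listing the intervals needs time $\Omega(m^2)$.

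Here we avoid the list. We first describe the possible configurations of three independent intervals. This gives time $O(m\log m)$ for pairs, and also for triples if the sample has enough positive examples (Theorem 1). Our main result (Theorem 2) reduces the unrestricted problem to a test on the convolution of two bounded monotone sequences. Such convolutions were first computed in truly subquadratic time by Chan and Lewenstein [3]. The best bounds known to us have exponent $3/2$. They are due to Chi, Duan, Xie and Zhang [4] and, without randomization, to Jin, Park, Saha and Xu [7]. Using these algorithms as subroutines, we lower the exponent of [6] from $4$ to $3/2$. Finally we give a linear-time reduction in the opposite direction (Theorem 3). Thus the exponent can be lowered further exactly if it can be lowered for the convolution test.

## 2 Definitions and Statement of the Problems

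A *sample* is a sequence $S=(\langle x_i,\ell_i\rangle)_{i=1,\dots,m}$ with $x_i\in\mathbb R$ and $\ell_i\in\{0,1\}$. A point may occur repeatedly and with both labels. Examples labeled 1 are *positive*, the others are *negative*, and $p$ is the number of positive examples. A set $H\subseteq\mathbb R$ errs on the negative examples inside it and on the positive examples outside it. We write $\mathrm{dis}_S(H)$ for the number of its errors, and $\mathrm{dis}_S(H,G)$ for the number of examples on which both $H$ and $G$ err.

Let $0<\lambda<\varepsilon<1$. We call $H$ *good* if $\mathrm{dis}_S(H)\le\varepsilon m$, and we call $H$ and $G$ *independent* if $\mathrm{dis}_S(H,G)\le\lambda m$. Let $\mathcal I$ be the class of closed intervals. A *solution triple* consists of three good, pairwise independent members of $\mathcal I$. Given $S$, $\varepsilon$ and $\lambda$, the problem 3-HP($\mathcal I$) of [6] asks for a solution triple. If there is none, it asks for an independent pair of good intervals, and failing that, for one good interval or the answer that none exists.

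The *trace* of an interval is the set of examples it contains. Every trace, including the empty one, belongs to infinitely many members of $\mathcal I$. So we may work with traces and allow them to repeat. A remark in Section 4 covers the variants in which traces must be nonempty or different. We use a RAM with words of $O(\log m)$ bits, on which two observations can be compared in constant time.

The *monotone convolution test* (MCT) of size $n$ is the following problem. The input consists of nonincreasing functions
$$f,g:\{0,\dots,n\}\to\{0,\dots,n\},\qquad h:\{0,\dots,2n\}\to\{0,\dots,2n\}.$$
One has to find a *violation*, meaning a pair $(i,j)$ with $f(i)+g(j)>h(i+j)$, or report that there is none. This is the bounded monotone case of the problem MaxConv UpperBound of Cygan, Mucha, Węgrzycki and Włodarczyk [5], with a witness required.

We use the following result. For nondecreasing sequences $F,G$ of length $n$ with entries in $\{1,\dots,n\}$, all values $\min_{i+j=k}(F_i+G_j)$ can be computed in expected time $n^{3/2}\log^{O(1)}n$ [4, Theorem 1.2], and in deterministic time $n^{3/2+o(1)}$ [7, Theorem 1.3]. Applied to $n+1-f$ and $n+1-g$, this tells us for which $k$ there is a violation with $i+j=k$. One scan then finds it. Hence the same bounds hold for MCT.

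## 3 The Structure of Independent Intervals

Sort the sample so that $x_1\le\dots\le x_m$. A *cut* is an integer $c$ such that $c\in\{0,m\}$, or $0<c<m$ and $x_c<x_{c+1}$. From now on an *interval* is a pair $(a,b)$ of cuts with $a\le b$. It stands for the trace $\{a+1,\dots,b\}$.

Let $P(c)$ and $N(c)$ count the positive and the negative examples among the first $c$, and let $D=P-N$. For integers $0\le a,b\le m$ define four *scores*:
$$\begin{aligned}
\pi(a,b)&=P(b)-P(a), &\qquad \nu(a,b)&=N(a)-N(b),\\
\alpha(a,b)&=-P(a)-N(b), & \beta(a,b)&=N(a)+P(b).
\end{aligned}$$
All of them lie in $[-m,m]$, and $\nu\le0\le\pi$ on intervals. We call $\pi$ and $\nu$ *opposite*, and likewise $\alpha$ and $\beta$. The opposite of a score $\phi$ is written $\bar\phi$. The definitions and $P(c)+N(c)=c$ give
$$\phi+\bar\phi=D(b)-D(a), \tag{1}$$
$$\beta-\pi=\nu-\alpha=a,\qquad \pi-\alpha=\beta-\nu=b. \tag{2}$$
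Put $\theta=p-\lfloor\varepsilon m\rfloor$ and $\mu=p-\lfloor\lambda m\rfloor$. An interval has disagreement $p-\pi-\nu$, so it is good exactly if
$$D(b)-D(a)\ge\theta. \tag{3}$$
For intervals $I$ and $J$ we write

- $I\succ J$ if $\pi(I)+\nu(J)\ge\mu$;
- $I\to J$ if $\alpha(I)+\beta(J)\ge\mu$ and $\pi(I)+\pi(J)\ge\mu$.

In [6] the joint disagreement is expressed by label counts, separately for each relative position of two intervals. We need the additional fact that the two conditions above are sufficient in every position.

**Lemma 1** *Let $I=(a,b)$ and $J=(a',b')$ be intervals. If $I\succ J$ or $I\to J$, then they are independent. Conversely, suppose they are independent and $a\le a'$. Then $I\succ J$ if $b\ge b'$, and $I\to J$ if $b\le b'$.*

**Proof.** Let $\Gamma=\max_\phi\,(\phi(I)+\bar\phi(J))$, taken over the four scores. The four sums arise by adding one of $P(b)-N(b')$, $P(b')-N(b)$ to one of $N(a')-P(a)$, $N(a)-P(a')$. Since $P$ and $N$ are nondecreasing,
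$$\Gamma=P(\max\{b,b'\})-N(\min\{b,b'\})+N(\max\{a,a'\})-P(\min\{a,a'\}). \tag{4}$$
The quantity $p-\mathrm{dis}_S(I,J)$ is the number of positive examples in the union minus the number of negative examples in the intersection. If $\max\{a,a'\}\le\min\{b,b'\}$, it equals $\Gamma$ and is at most $\pi(I)+\pi(J)$. Otherwise the intervals are disjoint, and it equals $\pi(I)+\pi(J)$, which is then at most $\Gamma$. In both cases
$$p-\mathrm{dis}_S(I,J)=\min\{\Gamma,\ \pi(I)+\pi(J)\}.$$
Independence means that this is at least $\mu$. The first claim follows, using $\nu(J)\le\pi(J)$. For $a\le a'$, formula (4) gives $\Gamma=\pi(I)+\nu(J)$ if $b\ge b'$, and $\Gamma=\alpha(I)+\beta(J)$ if $b\le b'$. This proves the converse. *Q.E.D.*

**Lemma 2** *The members of every solution triple can be named $I,J,K$ so that one of the following holds.*

| Configuration | Relations |
|---|---|
| C-1 | $I\succ J,\quad I\succ K$ |
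| C-2 | $I\to J,\quad I\succ K,\quad J\succ K$ |
| C-3a | $I\to J,\quad I\to K,\quad J\succ K$ |
| C-3b | $I\to J,\quad I\succ K,\quad K\to J$ |
| C-4 | $I\to J,\quad I\to K,\quad K\to J$ |

**Proof.** Let $I$ have the smallest left cut. If it also has the largest right cut, Lemma 1 gives C-1. Otherwise let $J$ have the largest right cut, so that $I\to J$. By Lemma 1 the third member satisfies $I\succ K$ or $I\to K$, and it satisfies $J\succ K$ or $K\to J$. These are the other four configurations. *Q.E.D.*

A *demand* is an integer vector $q=(q^\pi,q^\nu,q^\alpha,q^\beta)$ with entries of absolute value $O(m)$. Entries that we do not specify are $-m$. A pair $(a,b)$ *meets* $q$ if $\phi(a,b)\ge q^\phi$ for all four scores. Let $\mathcal B$ be the set of good intervals, and let $\mathcal B(q)$ be the set of those that meet $q$.

We access these sets through *line queries*. Fix one of the two cuts $a,b$, and impose a constant number of bounds on scores and on the other cut. Every score is monotone in the other cut, so the bounds confine it to a range that binary search finds. Condition (3) is a one-sided bound on the value of $D$ at that cut. We build, once, a balanced tree on the cuts that stores the minimum and maximum of $D$ in each subtree. It yields the first and the last cut of the range that satisfy (3), if any do, in time $O(\log m)$.

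**Lemma 3** *Let $q$ be a demand. In time $O(m\log m)$ one can decide whether $\mathcal B(q)$ is empty and, if it is not, compute*

1. *for each score, a member of $\mathcal B(q)$ that maximizes it;*
2. *for every integer $s$ from $0$ to the maximum of $\pi$ on $\mathcal B(q)$, members $I_s$ and $J_s$ that maximize $\alpha$ and $\beta$, respectively, subject to $\pi\ge s$;*
3. *an independent pair of members, if there is one.*

**Proof.** For every cut $b$, collect the members $(a,b)$ with the smallest and the largest $a$. For every cut $a$, collect the member with the largest $b$. This takes $O(m)$ line queries. Decreasing $a$ does not decrease $\pi$ or $\alpha$, increasing $a$ does not decrease $\nu$, and increasing $b$ does not decrease $\pi$ or $\beta$. So the maxima in items 1 and 2 are attained in the collection. Sorting it by $\pi$ and taking suffix maxima finds them.

By Lemma 1, an independent pair can be named so that $I\succ J$ or $I\to J$. In the first case the maximizers of $\pi$ and $\nu$ satisfy the same relation. In the second case put $s=\pi(I)$ and $r=\max\{0,\mu-s\}$. Then $r\le\pi(J)$, and therefore $I_s\to J_r$. Hence it suffices to try $O(m)$ pairs. *Q.E.D.*

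If $\mathcal B$ is empty the problem is solved, so assume it is not. For each score $\phi$ fix a good interval $H_\phi$ that maximizes $\phi$. Call a solution triple *$\phi$-anchored* if it has a member $H$ such that $\phi(H)+\bar\phi(G)\ge\mu$ for both other members $G$.

The *anchor search* for $\phi$ applies Lemma 3 to the demand $q^{\bar\phi}=\mu-\phi(H_\phi)$. If it finds an independent pair, it returns that pair together with $H_\phi$. It takes time $O(m\log m)$, and it finds a pair whenever a $\phi$-anchored solution triple exists. For $\phi\in\{\pi,\nu\}$, Lemma 1 shows that its output is always a solution triple.

**Theorem 1** *An independent pair of good intervals can be found, or shown not to exist, in time $O(m\log m)$. If $p\ge(2\varepsilon-\lambda)m$, then all of 3-HP($\mathcal I$) can be solved in this time. In that case, if a solution triple exists, there is one that contains $H_\pi$, $H_\nu$, $H_\alpha$ or $H_\beta$.*

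**Proof.** The first claim is Lemma 3 for $\mathcal B$. The assumption on $p$ gives $\lambda m\ge2\lfloor\varepsilon m\rfloor-p$. The right side is an integer, so $2\theta\ge\mu$. Every good interval has $\pi\ge\pi+\nu\ge\theta$. Thus $\pi(I)+\pi(J)\ge\mu$ holds for all good $I$ and $J$, and the anchor searches for $\alpha$ and $\beta$ also return only solution triples.

Every configuration of Lemma 2 is anchored: C-1 by $I$ and $\pi$, C-2 by $K$ and $\nu$, C-3a and C-4 by $I$ and $\alpha$, and C-3b by $J$ and $\beta$. So if a solution triple exists, one of the four searches succeeds. *Q.E.D.*

## 4 A Subquadratic Solution of the 3-HP for Intervals

Let $T(n)$ be a time bound for MCT such that $T(n)/n$ is nondecreasing and $T(2n)=O(T(n))$. If $T$ bounds the expected time, the bounds below are also in expectation.

**Theorem 2** *3-HP($\mathcal I$) can be solved in time $O(T(m)\log m+m\log^2m)$. If $T(n)/n^c$ is nondecreasing for some $c>1$, the time is $O(T(m))$. In particular, 3-HP($\mathcal I$) can be solved in deterministic time $m^{3/2+o(1)}$, and in expected time $m^{3/2}\log^{O(1)}m$.*

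We shall restrict two members of the triple to $O(m)$ candidate pairs. Each pair imposes a demand on the third member. In a suitable order these demands change by only $O(m)$ in total, and the following lemma handles such a sequence at once.

**Lemma 4** *Let $q_1,\dots,q_k$ be demands with $q_t^\pi\ge1$ for all $t$, and suppose that*
$$k+\sum_{t<k}\|q_{t+1}-q_t\|_\infty=O(m).$$
*Within the time bounds of Theorem 2 one can find an index $t$ and a member of $\mathcal B(q_t)$, or show that all these sets are empty.*

**Proof.** Renumber the demands, starting at $0$, so that the indices of successive demands differ by one more than their distance in the maximum norm. The indices now lie in $\{0,\dots,M-1\}$, where $M$ is a power of two with $m<M=O(m)$, and
$$\|q_t-q_{t'}\|_\infty\le|t-t'|. \tag{5}$$
Since $\pi(a,b)\ge1$ implies $a<b$, it is enough to look for any pair of cuts that satisfies (3) and meets some $q_t$.

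*Step 1: From four scores to two.* The *slack* of a score $\phi$ at $(a,b)$ is $\phi(a,b)-q_t^\phi$. Let $R_t^\phi$ be the set of points of $\{0,\dots,m\}^2$ at which the slack of $\phi$ is at most the slack of each of the two scores other than $\phi$ and $\bar\phi$. A point meets $q_t$ if and only if, for some $\phi$, it lies in $R_t^\phi$ and satisfies
$$\phi(a,b)\ge q_t^\phi,\qquad \bar\phi(a,b)\ge q_t^{\bar\phi}. \tag{6}$$
Indeed, these conditions make all four slacks nonnegative. For the converse, take a score of least slack.

We treat each $\phi$ separately and write $R_t$ for $R_t^\phi$. By (2), the differences between $\phi$ and the two scores it is compared with are $\pm a$ and $\pm b$. So
$$R_t=\{(a,b)\in\{0,\dots,m\}^2 : \sigma a\le c_t,\ \tau b\le d_t\},$$
where the signs $\sigma,\tau$ depend only on $\phi$. Each of $c_t,d_t$ is a difference of two entries of $q_t$. By (5), they change by at most $2|t-t'|$ between indices $t$ and $t'$.

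*Step 2: Narrow rectangles.* As is usual for offline problems, we build a complete binary tree over the index range $\{0,\dots,M-1\}$. The *length* of a node $w$ is its number of leaves, and $Q_w$ is the set of demand indices among them. Ignore nodes with $Q_w=\emptyset$. The rectangles $R_w=\bigcap_{t\in Q_w}R_t$ can be computed bottom-up in time $O(M)$.

Let $w$ have length $s$ and parent $w'$. Then $R_{w'}\subseteq R_w$, and the bounds defining these two rectangles differ by at most $4s$. Hence $R_w\setminus R_{w'}$ is a union of at most two rectangles, each with a side of at most $4s$ integers. Assign them to $w$. To the root assign its own rectangle, which has such a side because $M>m$.

Each $R_t$ is the union of the rectangles assigned to the nodes on the path from the root to leaf $t$. It therefore suffices to solve the following task for each node $w$ and each rectangle assigned to it: find a pair of cuts in the rectangle that satisfies (3), and satisfies (6) for some $t\in Q_w$. We solve this task in time $O(s\log m+T(20s))$, where $s$ is the length of $w$.

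*Step 3: Shortening the other side.* Let $A$ and $B$ be the sides of the rectangle, with $|A|\le4s$. Call the corresponding coordinates $i$ and $j$, so that $(i,j)$ is $(a,b)$ or $(b,a)$. Write
$$\phi=u(i)+v(j),\qquad \bar\phi=\bar u(i)+\bar v(j).$$
Each of $u,\bar u,v,\bar v$ is one of $\pm P,\pm N$, so it is monotone and changes by at most 1 per step. Moreover $v(j)-\bar v(j)=\pm j$, with a fixed sign.

Choose $i_0\in A$ and $t_0\in Q_w$, and put $z=q_{t_0}^\phi-u(i_0)$ and $\bar z=q_{t_0}^{\bar\phi}-\bar u(i_0)$. For all $i\in A$ and $t\in Q_w$,
$$|q_t^\phi-u(i)-z|\le5s,\qquad |q_t^{\bar\phi}-\bar u(i)-\bar z|\le5s.$$
Thus (6) requires $v(j)\ge z-5s$ and $\bar v(j)\ge\bar z-5s$. Every such $j\in B$ lies in one of the ranges
$$\begin{aligned}
B_0&=\{j\in B: |v(j)-z|\le5s,\ |\bar v(j)-\bar z|\le5s\},\\
B_1&=\{j\in B: \bar v(j)\ge\bar z+5s\},\\
B_2&=\{j\in B: v(j)\ge z+5s\}.
\end{aligned}$$
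Binary search finds these ranges.

For $j\in B_1$ the second inequality of (6) holds for all $i\in A$ and $t\in Q_w$. So we may choose the $t\in Q_w$ with the least $q_t^\phi$ and make one line query for each cut $i\in A$. The range $B_2$ is symmetric. Both take time $O(s\log m)$. Finally, $v(j)-\bar v(j)=\pm j$ implies that any two members of $B_0$ differ by at most $n:=20s$.

*Step 4: One convolution test.* Let $U$ be the set of points $(u(i),\bar u(i))$ for cuts $i\in A$, and $V$ the set of points $(v(j),\bar v(j))$ for cuts $j\in B_0$. We may assume that both are nonempty. By (1), we need a point of $U$ and a point of $V$ whose sum lies in
$$\Omega=\{(y,\bar y)\in\mathbb Z^2 : y+\bar y\ge\theta,\ \text{and } y\ge q_t^\phi,\ \bar y\ge q_t^{\bar\phi}\text{ for some }t\in Q_w\}.$$
This set is closed under increasing either coordinate. Its least second coordinate above $y$ is
$$\max\bigl\{\theta-y,\ \min\{q_t^{\bar\phi}:t\in Q_w,\ q_t^\phi\le y\}\bigr\}, \tag{7}$$
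where an empty minimum is $\infty$.

Translate each of $U$ and $V$ so that its largest first coordinate is $n$ and its smallest second coordinate is $0$. Both now lie in $\{0,\dots,n\}^2$. Translate $\Omega$ by the sum of the two translation vectors, and let $\eta(y)$ be the least second coordinate of the translated set above $y$. For $0\le y\le n$, let $f(y)$ be the largest second coordinate of a point of $U$ whose first coordinate is at least $y$. Define $g$ from $V$ in the same way. The functions $f,g,\eta$ are nonincreasing. Using (7), bucketing, and running maxima and minima, we tabulate $f$, $g$ and $\eta(0),\dots,\eta(2n)$ in time $O(s)$.

Every point of $U$ is coordinatewise at most some $(y,f(y))$, and every $(y,f(y))$ is at most some point of $U$. The same holds for $V$ and $g$. So the required points exist exactly if
$$f(y)+g(y')\ge\eta(y+y')$$
for some $y,y'$, and they can be recovered from $y,y'$ in time $O(s)$. If $\eta(2n)\le0$, take $y=y'=n$. Otherwise $h=\min\{\eta-1,2n\}$ has values in $\{0,\dots,2n\}$, and the pairs $(y,y')$ we want are precisely the violations of $(f,g,h)$. One call to MCT completes the task.

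There are at most $M/s$ nodes of length $s$. The total time is therefore
$$O\Bigl(m\log^2m+\sum_{s=1,2,4,\dots,M}\frac Ms\,T(20s)\Bigr).$$
Each term of the sum is $O(T(m))$. If $T(n)/n^c$ is nondecreasing with $c>1$, the term for $s$ is $O((s/M)^{c-1}T(m))$, and the whole expression is $O(T(m))$. *Q.E.D.*

**Proof of Theorem 2.** Lemma 3 deals with single intervals and with pairs, so only triples remain. First run the anchor searches for $\pi$ and $\nu$. If one succeeds, we are done. Assume that both fail. Then no solution triple has configuration C-1 or C-2.

Also, every member of every solution triple has $\pi\ge1$. To see this, replace a member with $\pi=0$ by the empty interval $(0,0)$. This creates no new errors, so we still have a solution triple. Each of the other two members $G$ has joint disagreement $p-\pi(G)$ with $(0,0)$, whence $G\succ(0,0)$. The triple would be $\nu$-anchored, a contradiction.

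Reflecting the sample maps $(a,b)$ to $(m-b,m-a)$. It preserves $\pi$ and $\nu$, and it replaces $(\alpha,\beta)$ by $(\beta-m,\alpha+m)$. So it preserves $\succ$ and reverses $\to$. After exchanging the names $I$ and $J$, it turns C-3b into C-3a and C-4 into itself. We run what follows on the sample and on its reflection. It then suffices to treat C-3a, and C-4 with $\pi(I)\le\pi(J)$.

Let $p^*=\pi(H_\pi)$. For $0\le s\le p^*$ take the intervals $I_s,J_s$ that Lemma 3 gives for $\mathcal B$, and put $\alpha_s=\alpha(I_s)$ and $\beta_s=\beta(J_s)$. Both sequences are nonincreasing.

*Configuration C-3a.* Let $r(s)$ be the largest $r\in\{0,\dots,p^*\}$ with $\alpha_s+\beta_r\ge\mu$. For each $s$ such that $r(s)$ exists and $s+r(s)\ge\mu$, form the demand
$$q_s^\pi=\max\{1,\mu-s\},\qquad q_s^\nu=\mu-r(s),\qquad q_s^\beta=\mu-\alpha_s. \tag{8}$$
If $K\in\mathcal B(q_s)$, then $I_s\to J_{r(s)}$, $I_s\to K$ and $J_{r(s)}\succ K$. By Lemma 1 this is a solution triple.

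Conversely, let $I,J,K$ be a solution triple in configuration C-3a, and put $s=\pi(I)$. Then $\alpha_s\ge\alpha(I)$ and $\beta_{\pi(J)}\ge\beta(J)$. So $I\to J$ gives $r(s)\ge\pi(J)\ge\mu-s$, and the demand $q_s$ is formed. The relations $I\to K$ and $J\succ K$, together with $\pi(K)\ge1$, show that $K$ meets it.

*Configuration C-4.* Now let $r(s)=\max\{s,\mu-s\}$. For each $s$ such that $r(s)\le p^*$ and $\alpha_s+\beta_{r(s)}\ge\mu$, form the demand
$$q_s^\pi=\max\{1,\mu-s\},\qquad q_s^\alpha=\mu-\beta_{r(s)},\qquad q_s^\beta=\mu-\alpha_s. \tag{9}$$
If $K\in\mathcal B(q_s)$, then $I_s\to J_{r(s)}$ and $I_s\to K$. Since $r(s)\ge s$, also $K\to J_{r(s)}$. Again we have a solution triple.

Conversely, let $I,J,K$ be a solution triple in configuration C-4 with $s=\pi(I)\le\pi(J)$. From $I\to J$ we get $r(s)\le\pi(J)$. Hence $\beta_{r(s)}\ge\beta(J)$, and also $\alpha_s\ge\alpha(I)$. So the demand $q_s$ is formed, and $K$ meets it because $I\to K$, $K\to J$ and $\pi(K)\ge1$.

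Both lists of demands can be built in time $O(m\log m)$. In (8) every entry is monotone in $s$, because $r(s)$ is nonincreasing. In (9) every entry is monotone for $s\le\mu/2$ and for $s\ge\mu/2$. All entries have absolute value $O(m)$. Each list, ordered by $s$, thus satisfies the assumptions of Lemma 4. Applying that lemma to both lists finishes the algorithm. The explicit time bounds follow from the results quoted in Section 2. *Q.E.D.*

**Remark.** The time bounds of Theorems 1 and 2 remain valid if the traces must be nonempty, pairwise different, or both.

For nonempty traces, impose $a<b$ in the line queries. The empty interval was used only to replace members with $\pi=0$. Instead, before applying Lemma 2, shrink each such member to one of its sample points. Then $K$ either has $\pi\ge1$ or is one of at most $m$ one-point intervals. Compare the good one-point intervals with the demands (8) and (9), now using $q_s^\pi=\mu-s$. This is three-dimensional orthogonal range searching and takes time $O(m\log^2m)$.

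For different traces, observe that a trace is independent of itself only if its disagreement is at most $\lambda m$. Such a trace is good and independent of all traces. If there is none, nothing changes. If there is exactly one, add to it an independent pair of other good traces, or failing that a single one, found by Lemma 3. If there are at least two, take two and add any third good trace, if one exists. These special traces are found by line queries with $\mu$ in place of $\theta$. Excluding a constant number of traces only splits the range of a line query into a constant number of ranges.

## 5 A Converse Reduction

We now show that the convolution test cannot be avoided. We encode monotone sequences as binary words, as Chan and Lewenstein do for histogram indexing [3, Remark 3.7]. Points of high multiplicity will force four endpoints of any solution triple into four such words.

**Theorem 3** *Fix $\delta\in(0,1)$. An instance of MCT of size $n$ can be transformed in time $O(n)$ into an instance of 3-HP($\mathcal I$) with a sorted sample of size $m=O(n)$ and with*
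$$p\ge(1-\delta)(2\varepsilon-\lambda)m,$$
*such that a solution triple exists if and only if a violation exists. Any solution triple yields a violation in time $O(n)$. Consequently, for every $c>1$, 3-HP($\mathcal I$) can be solved in time $O(m^c)$ if and only if MCT can be solved in time $O(n^c)$.*

**Proof.** We may assume $f(0)=g(0)=n$. To arrange this, add the appropriate constants to $f$ and $g$, add their sum to $h$, and cap $h$ at $2n$. The violations do not change.

Define four binary words.

- $W_1$ has $n$ zeros and $n$ ones, with exactly $n-f(i)$ ones before its $i$-th zero.
- $W_2=(01)^{2n}$.
- $W_3$ has $2n+1$ ones and $h(0)$ zeros, with exactly $h(k)$ zeros after its $(k+1)$-th one, for $0\le k\le2n$.
- $W_4$ has $n$ zeros and $n$ ones, with exactly $n-g(j)$ zeros before its $j$-th one.

Each letter stands for an example with that label, at a point of its own. Let $[\ell^{\,r}]$ stand for $r$ examples with label $\ell$ at a single point. Put $e=2n+1$ and $\Lambda=2n+e=2e-1$. Let $Z=[0^{\Lambda+1}]$ and $Y=[1^L]$, with $L$ chosen below. From left to right the sample is
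$$[1^{e+1}]\ \ Z\ \ W_1\ \ Y\ \ W_2\ \ Z\ \ [1^e]\ \ Z\ \ W_3\ \ Y\ \ W_4\ \ Z\ \ [1^e].$$
Let $m_0=O(n)$ be the number of examples outside the two points $Y$. Set
$$L=\lceil m_0/\delta\rceil,\qquad m=m_0+2L,\qquad \lambda=\Lambda/m,\qquad \varepsilon=(m-L)/m.$$
Then $\Lambda<m_0\le L$ and $0<\lambda<\varepsilon<1$. The claimed bound on $p$ follows from $p\ge2L$ and $(2\varepsilon-\lambda)m\le2(L+m_0)\le2L(1+\delta)$.

Consider a solution triple. Each point $Y$ or $Z$ carries more than $\Lambda$ examples, so at most one member errs on it. Each $Y$ therefore lies in at least two members, and some member $K$ contains both. Then $K$ contains the two inner points $Z$, and the other two members avoid them. It follows that one of them, $I$, contains the left $Y$ and ends in $W_2$. The other, $J$, contains the right $Y$ and begins in $W_3$. Here a cut at either end of a word counts as lying in that word.

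Both $I$ and $J$ miss the middle point $[1^e]$, and $J$ misses the first point of the sample. Since $2e>\Lambda$, the interval $I$ must contain the first point. Likewise $J$ contains the last point. Hence $I$ and $J$ each contain an outer point $Z$, and $K$ avoids both of these. So
$$I=(0,c_2),\qquad K=(c_1,c_4),\qquad J=(c_3,m), \tag{10}$$
where $c_r$ is a cut in $W_r$.

For any intervals of the form (10), let

- $i$ be the number of zeros of $W_1$ before $c_1$;
- $k$ be the number of zeros of $W_2$ before $c_2$;
- $k'$ be the number of ones of $W_3$ before $c_3$;
- $j$ be the number of ones of $W_4$ before $c_4$.

The common errors of $I$ and $K$ are the zeros between $c_1$ and $c_2$ and the ones after $c_4$. Those of $I$ and $J$ are the ones between $c_2$ and $c_3$. Those of $K$ and $J$ are the ones before $c_1$ and the zeros between $c_3$ and $c_4$. Counting gives
$$\begin{aligned}
\mathrm{dis}_S(I,K)&=(n-i)+k+(n-j)+e&&=\Lambda+k-i-j,\\
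\mathrm{dis}_S(I,J)&\ge(2n-k)+e+k'&&=\Lambda+k'-k,\\
\mathrm{dis}_S(K,J)&\ge(e+1)+(n-f(i))+h(k')+(n-g(j))&&=\Lambda+1+h(k')-f(i)-g(j),
\end{aligned}$$
where the last line assumes $k'\le2n$. For a solution triple, the first two lines give $k'\le k\le i+j\le2n$. The third then gives $f(i)+g(j)>h(k')\ge h(i+j)$. So $(i,j)$ is a violation.

Conversely, let $(i,j)$ be a violation and put $k=k'=i+j$. Place $c_1$ just after the $i$-th zero of $W_1$, and $c_4$ just after the $j$-th one of $W_4$. If the index is $0$, use the start of the word. Place $c_2$ after $2k$ letters of $W_2$, and $c_3$ just before the $(k+1)$-th one of $W_3$. All three lines above now hold with equality, so the intervals (10) are pairwise independent. Each contains a point $Y$, so it has at most $m-L$ errors and is good.

The last assertion of the theorem follows from this reduction and Theorem 2. *Q.E.D.*

## 6 Discussion

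Fischer and Klasner asked whether some specific hypothesis can always be included in a solution, and they showed by an example with Boolean functions that a minimizer of the disagreement need not qualify. For intervals with $p\ge(2\varepsilon-\lambda)m$, Theorem 1 provides a list of four hypotheses, one of which qualifies. The list does not depend on $\lambda$. The condition holds, for instance, whenever good hypotheses must make at most half as many errors as the rule that always predicts 0.

This threshold marks the limit of the fast case in the following sense. By Theorem 3, a near-linear algorithm for all samples with $p\ge(1-\delta)(2\varepsilon-\lambda)m$, for any fixed $\delta>0$, would solve MCT in near-linear time. By Theorem 2 it would then solve 3-HP($\mathcal I$) in near-linear time on all samples.

We have not proved an unconditional superlinear lower bound. Theorems 2 and 3 show that the optimal exponents of 3-HP($\mathcal I$) and MCT are equal and lie between $1$ and $3/2$. Their common value remains open.
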